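# ProxSkip-VR Is Optimal: Local Training Beats Momentum under Smoothness at the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether *local training (LT)* can achieve something that momentum cannot. On smooth problems with condition number $\kappa$, the ProxSkip-VR method of Malinovsky, Yi and Richtárik (2022) needs $O(\sqrt\kappa\log\frac1\varepsilon)$ communication rounds, but so does Nesterov's method, which takes no local steps. However, the analysis of ProxSkip-VR uses smoothness only *at the solution*. We prove lower bounds for this larger class, valid for all randomized methods, and find that:

1. every method without LT needs $\Omega(\kappa\log\frac1\varepsilon)$ rounds;
2. no method combines accelerated communication with a linear speedup in the number of clients;
3. if each client has at most $\kappa$ data points, ProxSkip-VR has the optimal *total cost*, up to an absolute constant, for every price of local work.

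When exact gradients and a global smoothness constant are also available, we determine the optimal total cost again and give a method attaining it. Communication turns out to depend on smoothness at the solution only.

## 1 Introduction

In federated learning, many clients train one model while keeping their data to themselves. Communication is expensive, and since the work of McMahan et al. (2017) the usual remedy has been *local training*: each client takes several gradient steps between two rounds. Mishchenko et al. (2022) proved that this accelerates communication for arbitrarily heterogeneous data. Malinovsky et al. (2022) then put a price on local work, and showed that variance reduction lowers the resulting total cost. This paper determines how low that cost can go.

### 1.1 Formalism

There are $M\ge2$ clients with $m$ data points each, and the problem is

$$\min_{x\in\mathbb R^d}\phi(x),\qquad \phi:=\frac1M\sum_{i=1}^M\phi_i,\qquad \phi_i:=\frac1m\sum_{j=1}^m\phi_{ij}.\tag{1}$$

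Its solution is $x_\star$. We write $\Delta:=\phi(0)-\phi(x_\star)$ and $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. A communication round costs $1$. A step in which every client processes one data point costs $\delta>0$.

### 1.2 ProxSkip-VR

For $\mathbf x=(x_1,\dots,x_M)$, let $f(\mathbf x):=\sum_i\phi_i(x_i)$, and let $r$ be the indicator function of $\{x_1=\dots=x_M\}$. Given an unbiased estimator $g$ of $\nabla f(\mathbf x)$, one iteration of ProxSkip-VR is

$$\hat{\mathbf x}=\mathbf x-\gamma(g-h),\qquad \mathbf x^+=\begin{cases}\operatorname{prox}_{\frac\gamma pr}(\hat{\mathbf x}-\frac\gamma ph)&\text{with probability }p,\\ \hat{\mathbf x}&\text{otherwise,}\end{cases}\qquad h^+=h+\tfrac p\gamma(\mathbf x^+-\hat{\mathbf x}).$$

Only the prox requires communication. ProxSkip-LSVRG uses the loopless SVRG estimator (Kovalev et al., 2020),

$$g_i=\frac1\tau\sum_{j\in\mathcal S_i}\big(\nabla\phi_{ij}(x_i)-\nabla\phi_{ij}(y_i)\big)+\nabla\phi_i(y_i).$$

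We let each $\mathcal S_i$ consist of $\tau$ uniform indices, all drawn independently. The control vector $\mathbf y$ is reset to $\mathbf x$ with probability $q$.

## 2 Three Lines of Earlier Work

### 2.1 Local training matches momentum

ProxSkip (Mishchenko et al., 2022) attains the $\sqrt\kappa$ round complexity that Arjevani and Shamir (2015) showed to be optimal. Later work sharpened its stochastic analysis (Hu and Huang, 2023) and studied its speedup in $M$ (Guo et al., 2026). Sadiev et al. (2022) obtained the same round complexity with fewer local steps.

Under global smoothness, however, this round complexity does not require LT. Nesterov's method (Nesterov, 2004) attains it. So does minibatch Katyusha (Allen-Zhu, 2017), with no more local work than ProxSkip-LSVRG. A separation is known for nonsmooth Lipschitz losses, where the rates are sublinear: compare Lan et al. (2020) with Nemirovski (1994).

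### 2.2 Lower bounds for intermittent communication

For smooth homogeneous stochastic problems, Woodworth et al. (2021) proved that the better of a minibatch method and a single-machine method is optimal up to $\log^2M$. Novoselov et al. (2026) likewise find that local steps do not improve on simple baselines for general convex objectives under a weak growth condition. Fradin et al. (2025) ask whether local steps can improve on the time complexity of such baselines.

Our Theorem 2(c) is a dichotomy of the same kind. Here the data are heterogeneous, the rates are linear, no logarithm is lost, and one of the two optimal methods uses LT.

### 2.3 Smoothness at the solution

Conditions that compare $x$ with $x_\star$ only are standard in the theory of SGD (Gower et al., 2019; Gorbunov et al., 2020). They also appear in the extension of ProxSkip to variational inequalities (Zhang et al., 2024).

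The closest lower bounds concern a single machine. Goujaud et al. (2022) use $\|x\|_\infty^2$ to rule out acceleration for convex functions with a quadratic upper bound. Their function is not strongly convex, and the rate is sublinear. Guille-Escuret et al. (2022) show that gradient descent has the optimal linear rate on a class containing nonconvex functions. Neither result excludes acceleration under strong convexity.

## 3 The Total Cost: Matching Lower and Upper Bounds

The main theorem of Malinovsky et al. (2022), recalled in Appendix A, does not assume that $f$ is smooth. It only needs an inequality between the current point and the solution, which is not enough for the usual analysis of momentum. This suggests the following question.

> *Under the assumptions that its analysis actually uses, can any method beat ProxSkip-VR, and can a method without local training match it?*

### 3.1 Assumptions

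**Assumption 1 (strong convexity).** Each $\phi_{ij}$ is continuously differentiable, and each $\phi_i$ is $\mu$-strongly convex.

**Assumption 2 (smoothness at the solution).** For all $i$ and $x$,
$$\|\nabla\phi_i(x)-\nabla\phi_i(x_\star)\|^2\le2L\,D_{\phi_i}(x,x_\star).$$

**Assumption 3 (expected smoothness at the solution).** For all $i$ and $x$,
$$\frac1m\sum_{j=1}^m\|\nabla\phi_{ij}(x)-\nabla\phi_{ij}(x_\star)\|^2\le2L_{\max}D_{\phi_i}(x,x_\star).$$

Let $\mathcal P(\mu,L,L_{\max})$ be the class of such problems in all dimensions. We assume $L\le L_{\max}\le mL$, and put
$$\kappa:=L/\mu,\qquad\kappa_{\max}:=L_{\max}/\mu,\qquad\ell:=\log(1/\varepsilon).$$

Assumptions 2 and 3 hold when $\phi_i$ is $L$-smooth and each $\phi_{ij}$ is convex and $L_{\max}$-smooth, but they are much weaker. For example, $\frac\mu2\|x-x_\star\|^2+\frac12\|x-x_\star\|_\nu^2$ satisfies Assumption 2 with $L=1+\mu$ for every $2\le\nu<\infty$. For $d\ge2$ its smoothness constant is at least $(\nu-1)/2$.

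### 3.2 Modelling federated methods

A *method* has a shared random seed and runs in phases. A phase consists of some steps followed by one round.

- In a *step*, each client $i$ may choose $j$ and $x$, using everything it knows, and receives $\phi_{ij}(x)$ and $\nabla\phi_{ij}(x)$.
- In a *round*, the clients exchange everything they know.
- Before each phase, the shared information determines its length, or else the method stops and outputs $\hat x$.

There is no span assumption and no limit on message size. In a *minibatch method*, all queries of a phase are determined at its start. These are the methods without LT. They include Nesterov's method and Katyusha with arbitrary batch sizes.

A run with $R$ rounds and $W$ steps has total cost $R+\delta W$. A method is *$\varepsilon$-accurate* on a class if $\frac\mu2\mathbb E\|\hat x-x_\star\|^2\le\varepsilon\Delta$ for every problem in it. We write $\bar R$ and $\bar W$ for the suprema of $\mathbb ER$ and $\mathbb EW$ over the class, and consider methods for which both are finite.

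### 3.3 Main result

The upper bounds follow from the existing theory of ProxSkip-VR.

**Theorem 1 (consequence of Malinovsky et al., 2022).** Let $\varepsilon\le1/2$, $\gamma=1/(7L)$ and $q=2\gamma\mu$. ProxSkip-LSVRG is $\varepsilon$-accurate on $\mathcal P(\mu,L,L_{\max})$ with the following budgets.

- **(Local)** For $p=\sqrt{\gamma\mu}$ and $\tau=\lceil L_{\max}/L\rceil$: $\ \bar R=O(\sqrt\kappa\,\ell)$ and $\bar W=O((m+\kappa_{\max})\ell)$.
- **(Minibatch)** For $p=1$ and $\tau=\lceil L_{\max}/(ML)\rceil$: $\ \bar R=O(\kappa\ell)$ and $\bar W=O((m+\kappa+\kappa_{\max}/M)\ell)$.

Our main result shows that nothing better lies between or beyond these two settings.

**Theorem 2.** There are absolute constants $c,\kappa_0,\varepsilon_0>0$ with the following property. If $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$, then every method that is $\varepsilon$-accurate on $\mathcal P(\mu,L,L_{\max})$ satisfies

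- **(a)** $\bar R\ge c\sqrt\kappa\,\ell$;
- **(b)** $\bar W\ge c\,\big(m+(\kappa+\kappa_{\max}/M)\,\ell\big)$;
- **(c)** $\bar R/\kappa+\bar W/\kappa_{\max}\ge c\,\ell$;
- **(d)** $\bar R\ge c\,\kappa\,\ell$, if it is a minibatch method.

On the subclass where every $\phi_{ij}$ is convex, all four bounds hold with $\kappa_{\max}$ replaced by $\kappa$.

Part (a) is the bound of Arjevani and Shamir (2015), reproved in our model, and the term $m$ in (b) is elementary. The remaining bounds are new. Table 1 compares them with Theorem 1.

**Table 1.** Complexity on $\mathcal P(\mu,L,L_{\max})$, omitting constants and the factor $\ell$.

| Method | Rounds | Local steps |
|---|---|---|
| ProxSkip | $\sqrt\kappa$ | $m\kappa$ |
| ProxSkip-LSVRG, Local | $\sqrt\kappa$ | $m+\kappa_{\max}$ |
| ProxSkip-LSVRG, Minibatch | $\kappa$ | $m+\kappa+\kappa_{\max}/M$ |
| Any method | $\ge\sqrt\kappa$ | $\ge\kappa+\kappa_{\max}/M$ **[NEW]** |
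| Any method with $\bar R\le c\kappa\ell/2$ | | $\ge\kappa_{\max}$ **[NEW]** |
| Any minibatch method | $\ge\kappa$ **[NEW]** | |

Part (d) separates LT from momentum by a factor $\sqrt\kappa$. Part (c) says that a method which saves more than a constant factor in rounds gains no speedup from having many clients.

### 3.4 The optimal total cost

Let $\mathrm{Cost}^\star(\delta)$ be the infimum, over $\varepsilon$-accurate methods, of the worst-case expected total cost.

**Corollary 1.** Under the conditions of Theorem 2, let
$$\mathcal C(\delta):=\min\Big\{\sqrt\kappa+\delta\kappa_{\max},\ \ \kappa+\delta\Big(\kappa+\frac{\kappa_{\max}}M\Big)\Big\}.$$
Then
$$\Omega\big(\mathcal C(\delta)\,\ell+\delta m\big)\le\mathrm{Cost}^\star(\delta)\le O\big((\mathcal C(\delta)+\delta m)\,\ell\big).$$
If $m\le\kappa$, then $\mathrm{Cost}^\star(\delta)=\Theta(\mathcal C(\delta)\,\ell)$ for every $\delta>0$. This cost is attained by the Local setting when $\delta\le L/L_{\max}$, and by the Minibatch setting otherwise.

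Thus only two values of $p$ matter. Up to constants, the price at which to switch between them is $L/L_{\max}$.

### 3.5 Idea of the proof

A strongly convex quadratic centred at the solution gives the solution away in a single gradient. We mask it by a maximum of Nemirovski-type pieces with geometrically decreasing slopes, so that queries reveal one block of coordinates at a time.

The kinks of this maximum would violate Assumption 2. We therefore add a second term, modelled on the squared $\ell_\infty$ norm of Goujaud et al. (2022). It keeps the function large wherever a steep piece is active, and it reveals no further block.

Finally, we split the function among the data points so that each reveals a single coordinate of the current block. Passing a block requires half of its coordinates. This replaces the probabilistic chains of Arjevani et al. (2023) and Woodworth et al. (2021) by a deterministic count, which is why no $\log M$ appears.

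## 4 Two Smoothness Constants: How Many Local Steps Are Needed?

Suppose now that gradients are exact ($m=1$, $L_{\max}=L$) and that every $\phi_i$ is also $H$-smooth, for some $H\ge L$. Call this class $\mathcal P_H$. Nesterov's method uses about $\sqrt{H/\mu}\,\ell$ rounds and as many steps. ProxSkip uses about $\sqrt\kappa\,\ell$ rounds and $\kappa\ell$ steps. One method can have the rounds of ProxSkip together with the steps of Nesterov's method.

### 4.1 The method

Let $J$ be the orthogonal projector that subtracts from each block of $\mathbf x$ the average of all blocks. Applying $J$ takes one round.

Algorithm 1 is the method of multipliers (Hestenes, 1969), with subproblems solved by the accelerated gradient sliding (AGS) method of Lan and Ouyang (2016). Sliding has been applied to consensus penalties before (Dvinskikh and Gasnikov, 2021). Our observation is that a penalty of order $L$ suffices, however large $H$ is.

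> **Algorithm 1: ALM-Slide**
>
> 1. Set $\rho=32L$, $\mathbf x_0=0$ and $h_0=J\nabla f(0)$.
> 2. For $s=0,\dots,\lceil\log_2(2/\varepsilon)\rceil-1$:
>    - Obtain $\mathbf x_{s+1}$ from $\mathbf x_s$ by $\lceil252\sqrt\kappa\rceil$ outer iterations of AGS, applied to $\frac\rho2\|J\mathbf x\|^2+\big(f(\mathbf x)-\langle h_s,\mathbf x\rangle\big)$ with smoothness constants $\rho$ and $32H$.
>    - Set $h_{s+1}=h_s-\rho J\mathbf x_{s+1}$.
> 3. Output the average of the blocks of the last iterate.

Each outer iteration of AGS takes one round and $\lceil\sqrt{H/L}\rceil$ local steps.

### 4.2 Theory for ALM-Slide

**Theorem 3.** Let $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $\kappa_H:=\min\{L/\mu,\sqrt{H/\mu}\}$.

- **(i)** ALM-Slide is $\varepsilon$-accurate on $\mathcal P_H$ with $R=O(\sqrt\kappa\,\ell)$ and $W=O(\sqrt{H/\mu}\,\ell)$.
- **(ii)** Every $\varepsilon$-accurate method on $\mathcal P_H$ has $\bar R\ge c\sqrt\kappa\,\ell$ and $\bar W\ge c\,\kappa_H\ell$. Every such minibatch method has $\bar R\ge c\,\kappa_H\ell$.

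Consequently, the optimal total cost on $\mathcal P_H$ is $\Theta\big((\sqrt\kappa+\delta\kappa_H)\,\ell\big)$. It is attained by the better of ALM-Slide and the Local setting of Theorem 1.

The average number of local steps per round that is necessary and sufficient for optimal communication is therefore
$$\Theta\Big(\min\big\{\sqrt{H/L},\ \sqrt{L/\mu}\big\}\Big).$$
It equals Nesterov's single step when $H=L$, and ProxSkip's $\sqrt\kappa$ steps once $H\ge L^2/\mu$.

## 5 Limitations

The lower bounds need a large dimension, and we did not optimize constants. When $m>\kappa$, the two sides of Corollary 1 can differ by a factor $\ell$ in the term $\delta m$. When $L_{\max}\ge2L$, our hard problem has strongly convex $\phi_i$ but possibly nonconvex $\phi_{ij}$. Theorem 1 covers such problems, but we do not know whether Theorem 2(c) holds with $\kappa_{\max}\gg\kappa$ for convex $\phi_{ij}$.

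# Appendix

## A Basic Facts

**Fact 1 (Malinovsky et al., 2022, Theorem 5, variance-reduced case).** Let $f$ be differentiable and $\mu$-strongly convex, let $r$ be proper, closed and convex, and let $x_\star$ minimize $f+r$. Suppose that $g_t$ is unbiased, that $\sigma_t\ge0$, and that, conditionally on the past,
$$\mathbb E\|g_t-\nabla f(x_\star)\|^2\le2AD_f(x_t,x_\star)+B\sigma_t,\qquad\mathbb E\sigma_{t+1}\le2\tilde AD_f(x_t,x_\star)+(1-q)\sigma_t,$$
where $B>0$ and $q\in(0,1]$. If $\gamma\le\min\{1/\mu,\ 1/(A+2B\tilde A/q)\}$, then ProxSkip-VR satisfies $\mathbb E\Psi_T\le(1-\min\{\gamma\mu,p^2,q/2\})^T\Psi_0$, where
$$\Psi_t=\|x_t-x_\star\|^2+\frac{\gamma^2}{p^2}\|h_t-\nabla f(x_\star)\|^2+\frac{2B\gamma^2}q\sigma_t.$$

**Fact 2 (Lan and Ouyang, 2016, Corollary 2.1, Euclidean case).** Let $f_1,f_2$ be convex with smoothness constants $L_1\le L_2$, and let $z$ minimize $\Phi=f_1+f_2$. Started at $x$, $k$ outer iterations of AGS use $k$ gradients of $f_1$ and $k\lceil\sqrt{L_2/L_1}\rceil$ gradients of $f_2$. They return $x^+$ with
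$$\Phi(x^+)-\Phi(z)\le15L_1\|x-z\|^2/k^2.$$
All other operations are linear combinations with predetermined coefficients.

**Fact 3.** If $g\ge0$ on $\mathbb R^n$ has an $L'$-Lipschitz gradient, then $\|\nabla g\|^2\le2L'g$. To see this, evaluate $g$ at $x-\nabla g(x)/L'$.

We also use the identity $D_f(0,\mathbf x_\star)=M\Delta$, where $\mathbf x_\star=(x_\star,\dots,x_\star)$. It holds because $\sum_i\nabla\phi_i(x_\star)=0$.

## B Analysis of the Two Algorithms

### B.1 Proof of Theorem 1

Let $\sigma(\mathbf y)=\frac1m\sum_{i,j}\|\nabla\phi_{ij}(y_i)-\nabla\phi_{ij}(x_\star)\|^2$. Separating mean and variance, and using Assumptions 2 and 3, we get
$$\mathbb E\|g-\nabla f(\mathbf x_\star)\|^2\le2LD_f(\mathbf x,\mathbf x_\star)+\tfrac1\tau\big(4L_{\max}D_f(\mathbf x,\mathbf x_\star)+2\sigma(\mathbf y)\big).$$
So Fact 1 applies with $A=L+2L_{\max}/\tau$, $B=2/\tau$ and $\tilde A=qL_{\max}$. In the Local setting, $A+2B\tilde A/q\le7L$.

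Start from $\mathbf x_0=\mathbf y_0=0$ and $h_0=\nabla f(0)$. The three terms of $\Psi_0$ are at most $2M\Delta/\mu$, $M\Delta/\mu$ and $M\Delta/\mu$. Hence the average of the local models is $\varepsilon$-accurate after $T=\lceil7\kappa\log(2/\varepsilon)\rceil$ iterations. In expectation this takes at most $pT+1$ rounds and $m+(2\tau+qm)T$ steps.

For $p=1$, all local models agree and follow $x^+=x-\frac\gamma M\sum_ig_i$. This is ProxSkip-VR for $\phi$ with $r=0$ and $h_0=0$. Jensen's inequality gives $\|\nabla\phi(x)\|^2\le2LD_\phi(x,x_\star)$, and the $g_i$ are independent. The same computation therefore applies with $\sigma/M$ in place of $\sigma$ and $M\tau$ in place of $\tau$ in the constants. ∎

### B.2 Proof of Theorem 3(i)

Let $e_s=h_s-\nabla f(\mathbf x_\star)$, which lies in the range of $J$. Up to a constant, the subproblem at stage $s$ is
$$\Phi_s(\mathbf x)=D_f(\mathbf x,\mathbf x_\star)+\tfrac1{2\rho}\|e_s-\rho J\mathbf x\|^2\ \ge0.$$
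Put $a_s=\|e_s\|^2/(2\rho)$ and $\varphi_s=\Phi_s(\mathbf x_s)$.

**STEP 1 (The exact solution).** Let $\mathbf z$ minimize $\Phi_s$. Then $\Phi_s(\mathbf z)\le\Phi_s(\mathbf x_\star)=a_s$, and $e_s-\rho J\mathbf z=\nabla f(\mathbf z)-\nabla f(\mathbf x_\star)$. By Assumption 2,
$$\tfrac1{2\rho}\|e_s-\rho J\mathbf z\|^2\le\tfrac L\rho D_f(\mathbf z,\mathbf x_\star)\le a_s/32.$$

**STEP 2 (The inexact solution).** Fact 2 and strong convexity give
$$\tfrac\rho2\|J(\mathbf x_{s+1}-\mathbf z)\|^2\le\Phi_s(\mathbf x_{s+1})-\Phi_s(\mathbf z)\le\frac{30\cdot32}{252^2}\,\varphi_s\le\frac{\varphi_s}{66}.$$
Since $e_{s+1}=(e_s-\rho J\mathbf z)-\rho J(\mathbf x_{s+1}-\mathbf z)$, it follows that $a_{s+1}\le a_s/16+\varphi_s/33$.

**STEP 3 (Contraction).** We have $e_{s+1}-\rho J\mathbf x_{s+1}=2e_{s+1}-e_s$. Therefore
$$\varphi_{s+1}\le\Phi_s(\mathbf x_{s+1})+8a_{s+1}+2a_s\le3a_s+\varphi_s/66+8a_{s+1}.$$
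Together with Step 2 this gives $\varphi_{s+1}+8a_{s+1}\le\frac12(\varphi_s+8a_s)$.

Initially $a_0\le M\Delta/32$ and $\varphi_0=M\Delta+a_0$. Hence $\frac\mu2\|\mathbf x_s-\mathbf x_\star\|^2\le\varphi_s\le2^{1-s}M\Delta$, and averaging the blocks proves accuracy. The numbers of rounds and steps follow from Fact 2. ∎

## C From Chains to Lower Bounds

By rescaling the losses, we assume from now on that $\mu=1/4$. We take $\kappa_0\ge32$, so that $L\ge8$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For a set $S$ of coordinates, $z_S$ denotes $z$ with all other coordinates set to zero.

### C.1 Chains

Let $K,N\ge2$ be integers and $b_t:=(1-1/K)^t$. A *chain* consists of $C^\infty$ functions $\psi_{ij}:\mathbb R^{d_0}\to\mathbb R$ with bounded gradients, a partition of the coordinates into blocks $1,\dots,N$, a number $\eta>0$, and maps $S\mapsto\Gamma_{ij}(S)\supseteq S$ on sets of coordinates. We require:

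- **(C1)** The functions $F_{ij}=\frac12\|\cdot\|^2+\psi_{ij}$ form a problem in $\mathcal P(\frac12,L,L_{\max})$.
- **(C2)** This problem has $\Delta\le14K$, and block $t$ of its solution $z_\star$ has norm at least $b_t/2$.
- **(C3)** If $|z_a|<\eta$ for all $a\notin S$, then $\psi_{ij}(z)=\psi_{ij}(z_{\Gamma_{ij}(S)})$.

During a run, each client has a set of *revealed* coordinates, initially empty. A query by client $i$ to data point $j$ adds $\Gamma_{ij}(S)$ to this set. Here $S$, the *base* of the query, is the client's current set. For a minibatch method, the base is instead its set at the start of the phase. A round replaces all sets by their union.

### C.2 Main lemma

The next lemma adapts the random rotation argument of Woodworth and Srebro (2016) and Carmon et al. (2020).

**Lemma 1.** Consider a method that is $\varepsilon$-accurate on $\mathcal P(\frac14,L,L_{\max})$, with $\varepsilon\le\varepsilon_0$. Let $n\ge0$ be an integer. Suppose that, in some chain with $N=n+K$, no run with $R\le4\bar R$ and $W\le4\bar W$ reveals a coordinate beyond block $n$. Then $n\ge K\ell/4$.

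If the $\psi_{ij}$ are convex and the $F_{ij}$ are $H'$-smooth, accuracy is needed only on problems with convex, $(H'+1)$-smooth $\phi_{ij}$.

*Proof.* **STEP 1 (Embedding).** Let $U\in\mathbb R^{d\times d_0}$ have uniformly random orthonormal columns $U_a$. For a large radius $r>\|z_\star\|$, define
$$\phi_{ij}(x)=\tfrac12\|x\|^2+\chi(\|x\|/r)\,\psi_{ij}(U^\top x).$$
Since $\psi_{ij}$ is Lipschitz, we have, uniformly in $x$, $U$ and $d$,
$$\nabla\phi_{ij}(x)=x+O(1),\qquad\nabla^2\phi_{ij}(x)=I+\chi(\|x\|/r)\,U\nabla^2\psi_{ij}U^\top+O(1/r).$$
For large $r$, the second formula and (C1) show that $\phi_i$ is $\frac14$-strongly convex. The same formula proves the last claim of the lemma.

For $\|x\|\le r$ we have $\phi_{ij}(x)=F_{ij}(U^\top x)+\frac12\|x-UU^\top x\|^2$. Thus $x_\star=Uz_\star$, the gap $\Delta$ is unchanged, and Assumptions 2 and 3 hold in this ball. Outside it, for large $r$,
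$$\|\nabla\phi_{ij}(x)-\nabla\phi_{ij}(x_\star)\|^2\le2\|x-x_\star\|^2\le16D_{\phi_i}(x,x_\star).$$
So the problem lies in $\mathcal P(\frac14,L,L_{\max})$.

**STEP 2 (An idealized run).** Let $Z$ be the union of the last $K$ blocks. Decrease $\eta$ so that $\eta\sqrt{d_0}\le\frac12\|(z_\star)_Z\|$. In the idealized run, a query with base $S$ is answered using $\psi_{ij}((U^\top x)_{\Gamma_{ij}(S)})$ in place of $\psi_{ij}(U^\top x)$. This run is cut off if it exceeds $4\bar R$ rounds or $4\bar W$ steps. Treat the output as one more query, whose base is the final set.

Call a query $x$ with base $S$ *bad* if $\|x\|\le2r$ and $|\langle U_a,x\rangle|\ge\eta$ for some $a\notin S$.

Every answer on which a query depends involves only columns in its base. Hence the event that a given query has base $S$, and the query itself on that event, are determined by the seed and $(U_a)_{a\in S}$. Given these, each other column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. By Chebyshev's inequality, some query is bad with probability at most
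$$(4M\bar W+1)\,d_0\,\frac{4r^2}{\eta^2(d-d_0)}.$$
Choose $d$ so that this is at most $1/4$.

**STEP 3 (Conclusion).** If no query is bad, the idealized answers are the true ones. Indeed, either $\chi$ vanishes near the query, or (C3) applies near it. By Markov's inequality, the true run respects both budgets with probability at least $1/2$.

So with probability at least $1/4$, either $\|\hat x\|>2r$ or $\|(U^\top\hat x)_Z\|\le\eta\sqrt{d_0}$. In both cases $\|\hat x-x_\star\|\ge\frac12\|(z_\star)_Z\|$. Since $b_K\ge1/4$, we have $\|(z_\star)_Z\|^2\ge\frac K4b_{n+K}^2\ge\frac K{64}16^{-n/K}$. Therefore
$$14K\varepsilon\ge\frac18\cdot\frac14\cdot\frac14\cdot\frac K{64}\,16^{-n/K}.$$
As $\log16<4$, this gives $n\ge K\ell/4$ for a small enough absolute $\varepsilon_0$. ∎

## D The Hard Function

Let each block have $w\ge1$ coordinates, and let $k=\lceil w/2\rceil$. Write $z_t$ for block $t$, and $z_{\le t}$, $z_{>t}$ for the corresponding restrictions. Let $\mathbf b$ be the vector whose entries in block $t$ equal $b_t/\sqrt w$, and put $u:=z+\mathbf b$.

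Call $z$ *$(t,\eta)$-quiet* if at least $k$ entries of $z_t$, and all entries of $z_{>t}$, lie in $(-\eta,\eta)$. This is an open condition.

### D.1 A function that reveals one block at a time

**Lemma 2.** There is a convex $C^\infty$ function $\psi$, nondecreasing in every coordinate and with bounded derivatives of every positive order, such that $F=\frac12\|z\|^2+\psi$ has the following properties.

1. $F=\frac12\|u\|^2$ near $u=0$, and $F(0)\le7K$.
2. $\|\nabla F\|^2\le28000\,KF$ everywhere, and $F$ is $105K^2$-smooth.
3. For some $\eta_0>0$ and every $t\le N$, $\psi(z)=\psi(z_{\le t})$ whenever $z$ is $(t,\eta_0)$-quiet.

*Proof.* **STEP 1 (A nonsmooth version).** For $v\in\mathbb R^w$, let $\operatorname{top}(v)$ be $\sqrt w/k$ times the sum of the $k$ largest entries of $v$. This function is convex, nondecreasing, positively homogeneous and $\sqrt2$-Lipschitz. Moreover, $\operatorname{top}(u_t)=\operatorname{top}(z_t)+b_t$.

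Let $\mathsf h(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-\frac12$ for $s\ge1$. Note that $(\mathsf h')^2\le2\mathsf h$. For $t\le N$ define
$$P_t=4Kb_t\Big(\operatorname{top}(u_t)-\frac{b_t}2\Big)-\langle\mathbf b_{>t},u\rangle,\qquad G_t=K\,\mathsf h\Big(\operatorname{top}(u_t)-\frac{b_N}8\Big),$$
and let $P_{N+1}=0$. Set
$$F_0=\tfrac12\|u\|^2+\max_{t\le N+1}P_t+\max_{t\le N}G_t.$$
Both maxima are nonnegative and vanish near $u=0$. We can write $F_0=\frac12\|z\|^2+\psi_0$, where
$$\psi_0=\tfrac12\|\mathbf b\|^2+\max_{t\le N+1}\big(\langle\mathbf b,z\rangle+P_t\big)+\max_{t\le N}G_t.$$
The terms with index $t$ depend on $z_{\le t}$ only, and they are convex, Lipschitz and nondecreasing.

Since $b_{i-1}^2-b_i^2\ge2b_i^2/K$, we have
$$\sum_{t<i\le s}b_i^2\le\frac K2(b_t^2-b_s^2),\qquad\text{and so}\qquad\|\mathbf b_{>t}\|\le\sqrt{K/2}\;b_t.\tag{2}$$
In particular, $F_0(0)\le K/4+2K+K/2\le3K$.

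**STEP 2 (Smoothness at the solution).** We bound the three parts of a subgradient of $F_0$. First, $\|u\|\le\sqrt{KF_0}$. Second, subgradients of $G_t$ have norm at most $\sqrt2K\mathsf h'\le2\sqrt{KF_0}$. Third, by (2), subgradients of $P_t$ have norm at most $7Kb_t$.

If $P_t$ attains the maximum for some $t\le N$, then $P_t\ge0$, and there are two cases.

- If $\operatorname{top}(u_t)\ge b_t/4$, then $F_0\ge G_t\ge Kb_t^2/128$.
- Otherwise $0\le P_t\le-Kb_t^2+\sqrt{K/2}\,b_t\|u\|$, so $F_0\ge\frac12\|u\|^2\ge Kb_t^2$.

In both cases $7Kb_t\le80\sqrt{KF_0}$. Hence every $g\in\partial F_0(z)$ satisfies
$$\|g\|^2\le83^2KF_0(z)\le7000\,KF_0(z).\tag{3}$$

**STEP 3 (Later blocks are hidden).** For $t\le N$, let $\psi_0^t$ be $\psi_0$ with both maxima restricted to indices at most $t$. We claim that, for some $\eta_1>0$, $\psi_0=\psi_0^t$ on the open set
$$\Omega_t=\{z:\ \operatorname{top}(z_t)>-b_t/(4K),\ \|z_{>t}\|<\eta_1\}.$$
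Take first $z\in\Omega_t$ with $z_{>t}=0$. For $t<s\le N$, (2) gives
$$P_t-P_s\ge-b_t^2+\tfrac32K(b_t^2-b_s^2)\ge\tfrac12b_t^2,\qquad\operatorname{top}(u_t)-\operatorname{top}(u_s)\ge\frac{3b_t}{4K}.$$
Likewise, $P_t-P_{N+1}\ge-b_t^2+\frac32Kb_t^2\ge\frac12b_t^2$. All these differences are globally Lipschitz, so they stay positive on $\Omega_t$ when $\eta_1$ is small. Since $\mathsf h$ is nondecreasing, the claim follows.

**STEP 4 (Moreau envelope).** Let $\lambda=1/(104K^2)$, and define
$$F_1(z)=(1+\lambda)\min_y\Big\{F_0(y)+\frac{\|z-y\|^2}{2\lambda}\Big\}=\tfrac12\|z\|^2+\psi_1(z),$$
where completing the square gives
$$\psi_1(z)=(1+\lambda)\min_y\Big\{\psi_0(y)+\frac{1+\lambda}{2\lambda}\Big\|y-\frac z{1+\lambda}\Big\|^2\Big\}.\tag{4}$$
The minimizer satisfies $(1+\lambda)y=z-\lambda v$ with $v=\nabla\psi_1(z)\in\partial\psi_0(y)$. Thus $\psi_1$ is convex, Lipschitz and nondecreasing.

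The function $F_1$ is $105K^2$-smooth, equals $\frac12\|u\|^2$ near $u=0$, and has $F_1(0)\le6K$. Since $\nabla F_1(z)\in(1+\lambda)\partial F_0(y)$ and $F_1(z)\ge(1+\lambda)F_0(y)$, inequality (3) yields $\|\nabla F_1\|^2\le14000KF_1$.

Choose $\eta_0$ so small that, for every $t$, each $(t,2\eta_0)$-quiet $z$ has $\operatorname{top}(z_t)>-b_t/(8K)$ and $\|z_{>t}\|<\eta_1$. Fix such a $z$. Let $y$ solve (4) with $\psi_0^t$ in place of $\psi_0$, and let $v\in\partial\psi_0^t(y)$ satisfy $(1+\lambda)y=z-\lambda v$.

We show that $y\in\Omega_t$. Since $v_{>t}=0$, we have $\|y_{>t}\|<\eta_1$. If $\operatorname{top}(y_t)>0$, there is nothing more to check. Otherwise, as only the terms with index $t$ involve block $t$,
$$\|v_t\|\le b_t+4\sqrt2Kb_t+\sqrt2Kb_t\le9Kb_t,$$
and so
$$(1+\lambda)\operatorname{top}(y_t)\ge\operatorname{top}(z_t)-13\lambda Kb_t>-b_t/(4K).$$
Hence $y\in\Omega_t$. By Step 3, $y$ is a local, and therefore global, minimizer in (4), with the same value. So on the $(t,2\eta_0)$-quiet set, $\psi_1$ is a function of $z_{\le t}$ alone.

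**STEP 5 (Mollification).** Choose $r>0$ such that $F_1=\frac12\|u\|^2$ for $\|u\|\le2r$. Let $\psi(z)=\mathbb E\psi_1(z+\zeta)$, where $\zeta$ has mean zero and a smooth density supported in a ball of radius at most $\min\{r,\eta_0\}$. Take this radius small enough that $F(0)\le7K$.

Property 3, the smoothness constant and the stated properties of $\psi$ follow from Step 4. Also, $F(z)=\mathbb EF_1(z+\zeta)-\frac12\mathbb E\|\zeta\|^2$, which equals $\frac12\|u\|^2$ for $\|u\|\le r$. For $\|u\|>r$, strong convexity gives $F\ge r^2/2$, and Jensen's inequality gives
$$\|\nabla F\|^2\le14000K(F+r^2/2)\le28000KF.\qquad∎$$

### D.2 Splitting the function among the data points

Let $w\le m$. Divide the data points into $w$ groups, each of size at least $m/(2w)$, and let $e(j)\in\{1,\dots,w\}$ be the group of $j$.

The *frontier* $t(S)$ is the least $t\le N$ such that $S$ contains at most $w/2$ coordinates of block $t$ and none of any later block. If there is no such $t$, set $t(S)=N+1$. Define
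$$\Gamma_{ij}(S)=S\ \cup\ \{\text{all blocks before }t(S)\}\ \cup\ \{\text{coordinate }e(j)\text{ of block }t(S)\},\tag{5}$$
where the last set is empty if $t(S)=N+1$.

**Lemma 3.** There is an absolute constant $C_1$ such that, whenever $L\ge C_1K$ and $L_{\max}\ge C_1Kw$, there is a chain with the maps (5). If $w=1$, its functions $\psi_{ij}$ are convex and its $F_{ij}$ are $105K^2$-smooth.

*Proof.* For $w=1$, take $\psi_{ij}=\psi$ from Lemma 2. Now let $w\ge2$. In this proof, the constants in $O(\cdot)$ may depend on anything except $\eta$ and $z$.

**STEP 1 (Construction).** Fix a smooth convex $\beta:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,-3]$, with $\beta''=1$ on $[-2,2]$ and $\beta''=0$ outside $[-3,3]$. For a constant $\Lambda$ chosen in Step 3, and for $\eta\le1/\Lambda$, define
$$V(s)=s+\Lambda\eta^2\beta(s/\eta),\qquad X(s)=V(s)\chi(s/\eta),\qquad\Theta(s)=V(s)-X(s).$$
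Then $\Theta=0$ on $[-\eta,\eta]$, $X=0$ outside $[-2\eta,2\eta]$, and $V'=1+O(\eta)$. For an absolute constant $c_1$,
$$|X|\le c_1\eta,\qquad|X'|\le c_1,\qquad|X''|\le c_1/\eta.$$
We apply these maps to vectors coordinatewise.

Let $\Pi_j$ be the projector onto coordinate $e(j)$ of every block. Let $\alpha_j\le2w$ be $m$ divided by the size of the group of $j$, so that $\frac1m\sum_j\alpha_j\Pi_j=I$. Every client receives the same functions
$$\psi_j(z)=\psi(\Theta(z))+\alpha_j\big\langle\nabla\psi(\Theta(z)),\ \Pi_jX(z)\big\rangle.$$
They are smooth and have bounded gradients. Write $\bar\psi$ for their average, $F_j=\frac12\|z\|^2+\psi_j$ and $\bar F=\frac12\|z\|^2+\bar\psi$.

**STEP 2 (Property (C3)).** Suppose that $|z_a|<\eta$ for $a\notin S$, and let $t=t(S)$. The case $t=N+1$ is trivial. Otherwise $\Theta(z)$ depends on $z_S$ only and vanishes outside $S$, so it is $(t,\eta_0)$-quiet. By Lemma 2, $\nabla\psi(\Theta(z))$ vanishes beyond block $t$. The remaining coordinates of $\Pi_jX(z)$ lie in $\Gamma_{ij}(S)$. This proves (C3).

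**STEP 3 (Strong convexity).** By Taylor's formula,
$$\bar\psi=\psi(V)-\mathcal E,\qquad\mathcal E=X^\top QX,\qquad Q=\int_0^1s\,\nabla^2\psi(V-sX)\,ds.$$
We have $Q=\frac12\nabla^2\psi(V)+O(\eta)$. The first derivatives of $Q$ in $z$ are $O(1)$, and its second derivatives are $O(1/\eta)$. Since $X=O(\eta)$, every term of $\nabla^2\mathcal E$ in which $Q$ is differentiated is $O(\eta)$.

Let $\mathcal I=\{a:|z_a|\le2\eta\}$. For a unit vector $v$, we obtain
$$v^\top\nabla^2\mathcal E\,v=\sum_{a,a'\in\mathcal I}\partial_a\partial_{a'}\psi(V)\big(X'_aX'_{a'}v_av_{a'}+X''_aX_{a'}v_a^2\big)+O(\eta)\le2c_1^2\sum_{a\in\mathcal I}\|\nabla\partial_a\psi(V)\|_1\,v_a^2+O(\eta).$$

Each $\partial_a\psi$ is nonnegative and has a Lipschitz gradient. By Fact 3 we can choose $\Lambda$, independently of $\eta$, so that $(2c_1^2\|\nabla\partial_a\psi\|_1)^2\le\Lambda\,\partial_a\psi$ everywhere. Using $s\le\frac14+s^2$, we get
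$$v^\top\nabla^2\mathcal E\,v\le\frac14+\Lambda\sum_{a\in\mathcal I}\partial_a\psi(V)\,v_a^2+O(\eta).$$

On the other hand, $\psi$ is convex and nondecreasing, $V''\ge0$, and $V''=\Lambda$ on $[-2\eta,2\eta]$. Hence
$$v^\top\nabla^2(\psi\circ V)\,v\ge\Lambda\sum_{a\in\mathcal I}\partial_a\psi(V)\,v_a^2.$$
So $\nabla^2\bar\psi\succeq-(\frac14+O(\eta))I$, and $\bar F$ is $\frac12$-strongly convex for small $\eta$.

**STEP 4 (Assumptions 2 and 3).** We claim that, for all $z$,
$$\nabla F_j=\nabla F+(\alpha_j\Pi_j-I)\operatorname{diag}(X')\,\nabla F+O(\eta)\|u\|.\tag{6}$$

Choose $r>0$ so that all entries of $z$ are below $-r$ when $\|u\|\le r$. For $\eta<r/3$ we have $X=X'=0$ and $\psi_j=\psi$ on this ball, so (6) holds there.

Outside the ball, $1+\|z\|=O(\|u\|)$, and hence $\Theta(z)=z+O(\eta)\|u\|$. Differentiation gives
$$\nabla\psi_j=\big(\operatorname{diag}(V'-X')+\alpha_j\Pi_j\operatorname{diag}(X')\big)\nabla\psi(\Theta)+O(\eta).$$
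Now (6) follows from $V'=1+O(\eta)$, from $\nabla\psi(\Theta)=\nabla\psi(z)+O(\eta)\|u\|$, and from $\operatorname{diag}(X')z=O(\eta)$.

By (6), every $\nabla F_j$ vanishes at $z_\star=-\mathbf b$, where $\bar F=0$. Averaging (6) over $j$ gives $\nabla\bar F=\nabla F+O(\eta)\|u\|$, and integrating from $z_\star$ gives $\bar F=F+O(\eta)\|u\|^2$. Since $\|u\|^2\le2F$, we have $F/2\le\bar F\le2F$ for small $\eta$. This proves (C2).

Finally, $\frac1m\sum_j\|(\alpha_j\Pi_j-I)v\|^2\le2w\|v\|^2$ for every $v$. Combining this with (6) and Lemma 2, we obtain, for small $\eta$ and an absolute constant $C_1$,
$$\|\nabla\bar F\|^2\le2C_1K\bar F,\qquad\frac1m\sum_j\|\nabla F_j\|^2\le2C_1Kw\,\bar F.$$
Together with Step 3, this is (C1). ∎

### D.3 Counting revealed blocks

**Lemma 4.** Under the maps (5), a run with $R$ rounds and $W$ steps reveals nothing beyond block
$$1+\min\{W,\ 2MW/w,\ 2R+2W/w\}.$$
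A minibatch method reveals nothing beyond block $1+R$.

*Proof.* The frontier is monotone in $S$, and $t(\emptyset)=1$. Both $S$ and $\Gamma_{ij}(S)$ lie in the first $t(S)$ blocks. A set lying in the first $t$ blocks has frontier at most $t+1$. It therefore suffices to bound the frontier $t^*$ of the union of all clients' sets.

The queries of one step have bases inside the union as it stood before that step. So $t^*$ grows by at most one per step. For a minibatch method, the same argument applies to a whole phase. This gives the bounds $W$ and $R$.

Next, process the queries one at a time. Each adds at most one coordinate of block $t^*$ and none of a later block. When $t^*$ takes a new value, that block is still untouched. So more than $w/2$ further queries are needed to increase it again. There are at most $MW$ queries, which gives the bound $2MW/w$.

Finally, apply the same argument to a single client during a phase of $W'$ steps. Its frontier grows by at most $1+2W'/w$. The round that follows raises the largest frontier by at most one. Summing over the $R$ phases gives $2R+2W/w$. ∎

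## E Proofs of the Lower Bounds

We take $\kappa_0$ large enough that every choice of $K$ below is at least $2$.

### E.1 Proof of Theorem 2

**Part (a).** We use Nesterov's chain, divided between clients as by Arjevani and Shamir (2015). Let $K=\lfloor\sqrt{L/8}\rfloor$, and let each block be one coordinate.

Let $\omega$ be smooth and even, with $\omega(0)=0$ and $0\le\omega''\le1$. Require $\omega''$ to be compactly supported, to vanish on $[-2\eta,2\eta]$, and to equal $1$ for $3\eta\le|s|\le1/\eta$. Define
$$\pi_1=-(K-1)z_1,\qquad\pi_t=K(K-1)\,\omega(z_t-z_{t-1})\quad(2\le t\le N),\qquad\pi_{N+1}=(K-1)\,\omega(z_N).$$
For $\lfloor M/2\rfloor$ clients, set $\psi_{ij}=\frac M{\lfloor M/2\rfloor}\sum_{t\text{ odd}}\pi_t$. For another $\lfloor M/2\rfloor$ clients, use the even terms. A remaining client gets zero.

Terms of equal parity involve disjoint coordinates. So each $F_{ij}$ is $1$-strongly convex and $7K^2$-smooth, which gives (C1).

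As $\eta\to0$, the objective converges locally uniformly to the quadratic with $\omega(s)=s^2/2$. Substitution shows that this quadratic is minimized at $z_t=b_t$, with $\Delta=(K-1)b_1/2$. By strong convexity, (C2) holds for small $\eta$.

For (C3), let $s=\max(S\cup\{0\})$. Take $\Gamma_{ij}(S)=\{1,\dots,\min\{s+1,N\}\}$ if client $i$ holds $\pi_{s+1}$, and $\{1,\dots,s\}$ otherwise. No client holds consecutive terms, so each phase reveals at most one coordinate. Lemma 1 gives $4\bar R\ge K\ell/4$.

**Parts (b), (c) and (d).** Apply Lemma 3 with $K=\lfloor L/C_1\rfloor$ and $w=\lfloor L_{\max}/L\rfloor$. Lemmas 1 and 4 give
$$1+\min\{4\bar W,\ 8M\bar W/w,\ 8\bar R+8\bar W/w\}\ge K\ell/4.$$
For a minibatch method they give $1+4\bar R\ge K\ell/4$. We have $K=\Theta(\kappa)$ and $Kw=\Theta(\kappa_{\max})$, and the additive $1$ is absorbed when $\varepsilon_0$ is small. This proves everything except the term $m$ in (b).

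For that term, take $\phi_{ij}(x)=\frac\mu2x^2-a_{ij}x$ on $\mathbb R$. Let all $a_{ij}$ vanish except $a_{1j_0}=\pm\mu Mm$, where the index $j_0$ and the sign are uniform. Then $x_\star=\pm1$ and $\Delta=\mu/2$.

Suppose that $\bar W\le m/16$. Until $(1,j_0)$ is queried, the run coincides with the run on the problem with all $a_{ij}=0$. With probability at least $\frac34-4\bar W/m\ge\frac12$, it therefore stops without querying $(1,j_0)$. This event, and the output on it, do not depend on the sign. Hence $\mathbb E|\hat x-x_\star|^2\ge1/2$, contradicting $\varepsilon<1/2$.

**Convex data points.** Repeat the proof with $w=1$. All the problems used then have convex $\phi_{ij}$. ∎

### E.2 Proof of Corollary 1

The upper bound is Theorem 1. A method with worst-case expected cost $\mathcal T$ has $\bar R\le\mathcal T$ and $\bar W\le\mathcal T/\delta$. Theorem 2(c) then gives $\mathcal T\ge\frac c2\min\{\kappa,\delta\kappa_{\max}\}\ell$.

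If $\delta\le L/L_{\max}$, combine this with (a) to get $\mathcal T=\Omega((\sqrt\kappa+\delta\kappa_{\max})\ell)$. Otherwise, combine it with (b) to get $\mathcal T=\Omega((\kappa+\delta(\kappa+\kappa_{\max}/M))\ell)$. In both cases (b) also gives $\mathcal T\ge c\,\delta m$. If $m\le\kappa$, then $\delta m\le\mathcal C(\delta)$, so the bounds match. ∎

### E.3 Proof of Theorem 3(ii)

The problems used for Theorem 2(a) are $(7K^2+1)$-smooth, and $7K^2+1\le L\le H$. They lie in $\mathcal P_H$, which proves the first bound on $\bar R$.

For the other two bounds, assume without loss of generality that $C_1\ge11$. Apply Lemma 3 with $w=1$ and $K=\lfloor\min\{L,\sqrt H\}/C_1\rfloor$. Since $\mu=1/4$, we have $K=\Theta(\kappa_H)$. The embedded problems of Lemma 1 have smoothness constant at most $105K^2+1\le H$, so they lie in $\mathcal P_H$. Lemmas 1 and 4 give $1+4\bar W\ge K\ell/4$, and $1+4\bar R\ge K\ell/4$ for a minibatch method. ∎
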